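\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\numberwithin{equation}{section}

\begin{document}

\title{The Range of Correlation of Totally Positive Polynomial Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how close to $1$ the correlation of a polynomial copula of degree $n$ can be when its density is totally positive of order $r$ (TP$_r$). The best Bernstein copula falls short of $1$ by $2/(n+1)$. We prove that the least possible deficit has exact order $(\log n/n)^2$ for each fixed $r\ge2$, and exact order $(\log r\,\log n/n)^2$ uniformly for $2\le r\le\log n$. For total positivity of all orders, we construct copulas with deficit $O(n^{-3/2}(\log n)^{5/2})$, and we show that the deficit is always at least of order $(\log n)^4/n^2$. Thus TP$_\infty$ costs more than any fixed order, although its exact cost remains open. The construction also gives variation diminishing polynomial operators whose error on $C^2[0,1]$ is $O(n^{-3/2}(\log n)^{5/2})$.

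\medskip
\noindent\textbf{Keywords} Bernstein copula $\cdot$ Dixon--Anderson density $\cdot$ Fast decreasing polynomial $\cdot$ Spearman's rho $\cdot$ Total positivity of order $r$ $\cdot$ Variation diminishing operator
\end{abstract}

\section{Introduction: A review of the correlation problem}

A recurring question about any family of bivariate distributions with given marginals is how much correlation it can carry. Huang and Kotz \cite{HK} studied this question for the iterated Farlie--Gumbel--Morgenstern distributions, Lin and Huang \cite{LH} for the distributions of Baker \cite{Baker}, and Blier-Wong \cite{BW} for the Sarmanov copulas. A survey is given by Lin, et al.\ \cite{Lin14}.

Let $(U,V)$ have copula $C$. Its correlation, which is Spearman's rho of $C$, is
\begin{equation}\label{rho}
\rho(C)=\mathrm{corr}(U,V)=1-6E[(U-V)^2].
\end{equation}
Baker's construction with samples of size $n$ leads to the Bernstein copulas. The one with the largest correlation has density
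\[
\frac1n\sum_{k=1}^n b_{k,n}(u)\,b_{k,n}(v),\qquad b_{k,n}(t)=n\binom{n-1}{k-1}t^{k-1}(1-t)^{n-k},
\]
and its correlation is $1-2/(n+1)$.

Dou, et al.\ \cite{DKLR} considered, more generally, the copula densities
\begin{equation}\label{cstar}
c^*(u,v)=\sum_k q_k\,\phi_k(u)\,\phi_k(v),
\end{equation}
where the $\phi_k$ form a totally positive system of probability densities, $q_k\ge0$, and $\sum_kq_k\phi_k=1$. They showed that these densities, including the Bernstein density, are TP$_\infty$. They also found that with $n$ B-splines of fixed degree $d$, the deficit $1-\rho$ is about $(d+1)/n^2$, and they drew attention to the resulting conflict between smoothness and correlation.

This raises the question of what is responsible for the large deficit in the smoothest, polynomial case. Polynomial kernels that are merely nonnegative can have second moments of order $n^{-2}$, the classical order of Jackson and Korovkin (see \cite{DeVore}). Total positivity is therefore the natural suspect, and two optimality theorems seem to point to it. Berens and DeVore \cite{BD} proved that the Bernstein operator has the least second moment among the polynomial operators of given degree that reproduce linear functions and preserve the nonnegativity of derivatives of every order. Carnicer and Pe\~na \cite{CP} proved that every normalized totally positive basis of the polynomials of degree less than $n$ comes from the Bernstein basis by a stochastic totally positive matrix. Hence, if the $\phi_k$ form a basis of that space, then (\ref{cstar}) is again a Bernstein copula density. Neither theorem covers a general totally positive system that spans a proper subspace.

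Our purpose is to measure the actual cost of total positivity. For every fixed order $r\ge2$, including the familiar likelihood ratio dependence TP$_2$, the cost is exactly a factor of order $(\log n)^2$ over $n^{-2}$. For $r=\infty$ it is larger, but the Bernstein deficit can still be reduced by a factor of almost $\sqrt n$.

In Section \ref{sec:main}, we state the results and reduce the constructive part to the existence of a system of densities. The upper bound for the correlation is proved in Section \ref{sec:bound}. The total positivity and the concentration of the required densities are established in Sections \ref{sec:tp} and \ref{sec:conc}, respectively. Section \ref{sec:vd} contains the application to variation diminishing approximation.

\section{Totally positive polynomial copulas}\label{sec:main}

We say that a copula has \textit{degree $n$} if its density $c(u,v)$ is a polynomial of degree at most $n-1$ in each variable. The density is TP$_r$ if $\det(c(u_i,v_j))_{d\times d}\ge0$ for all $d\le r$, $u_1<\cdots<u_d$ and $v_1<\cdots<v_d$. For $2\le r\le\infty$, define
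\[
\rho_r(n)=\sup\{\rho(C): C\text{ has degree $n$ and a TP$_r$ density}\}.
\]
Throughout, $f\lesssim g$ means that $f$ is at most an absolute constant times $g$.

\begin{theorem}\label{thm:finite}
For $2\le r\le n$,
\begin{equation}\label{finite}
\Bigl(\frac{\log r\,\log n}{n}\Bigr)^2\ \lesssim\ 1-\rho_r(n)\ \lesssim\ \Bigl(\frac{\log r\,\log n}{n}\Bigr)^2\Bigl(1+\frac r{\log n}\Bigr)^{2/3}.
\end{equation}
In particular, the two bounds have the same order when $r$ is fixed, and more generally when $r=O(\log n)$.
\end{theorem}

\begin{theorem}\label{thm:infinite}
For $n\ge2$,
\begin{equation}\label{infinite}
\frac{(\log n)^4}{n^2}\ \lesssim\ 1-\rho_\infty(n)\ \lesssim\ \frac{(\log n)^{5/2}}{n^{3/2}}.
\end{equation}
\end{theorem}

The right-hand bounds are achieved by copulas of the form (\ref{cstar}). We call a system $f_1,\ldots,f_m$ \textit{strictly totally positive of order $r$} (STP$_r$) if
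\[
\det\bigl(f_{k_i}(x_j)\bigr)_{d\times d}>0
\]
for all $d\le\min\{r,m\}$, $k_1<\cdots<k_d$ and $0<x_1<\cdots<x_d<1$. Note that an STP$_m$ system of $m$ functions is STP$_\infty$. The following result is proved in Sections \ref{sec:tp} and \ref{sec:conc}.

\begin{theorem}\label{thm:densities}
There is an absolute constant $r_0$ with the following property. For $r_0\le r\le m$, there is an STP$_r$ system of probability densities $M_1,\ldots,M_m$ on $[0,1]$ which are polynomials with
\begin{equation}\label{degree}
\deg M_k\lesssim m\,\log r\,\log m\,\Bigl(1+\frac r{\log m}\Bigr)^{1/3},
\end{equation}
and which satisfy
\begin{equation}\label{conc}
\int_{I_k}M_k(x)\,\dd x\ge\frac34,\qquad I_k=\Bigl[\frac{k-1}m,\frac km\Bigr].
\end{equation}
\end{theorem}

To obtain uniform marginals, we take differences of distribution functions, as in the integral recurrence for B-splines (see Bister and Prautzsch \cite{BP}).

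\begin{lemma}\label{lem:diff}
Let $M_1,\ldots,M_m$ be an STP$_{r+1}$ system of continuous probability densities on $[0,1]$, where $1\le r\le\infty$. Let $X_k$ have density $M_k$, and put $X_0=0$ and $X_{m+1}=1$. For $0<x<1$, define
\[
\Phi_k(x)=\Pr(X_k\le x),\qquad N_k(x)=\Phi_k(x)-\Phi_{k+1}(x).
\]
\begin{itemize}
\item[(i)] The system $N_0,\ldots,N_m$ is STP$_r$, and $\sum_kN_k=1$.
\item[(ii)] If (\ref{conc}) holds, then $\Pr(X_k\in I_j)\le3^{-|j-k|}$ for $1\le j,k\le m$, and $N_k(x)\lesssim3^{-|j-k|}$ for $x\in I_j$ and $0\le k\le m$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The sum telescopes. Let $d\le r$, and let $0<x_1<\cdots<x_d<1$ cut $[0,1]$ into intervals $J_0,\ldots,J_d$. Consider the matrix with rows $(\Phi_{k+i}(x_1),\ldots,\Phi_{k+i}(x_d),1)$, $i=0,\ldots,d$. Its determinant can be evaluated by differencing either the rows or the columns, which gives
\[
\det\bigl(N_{k+i-1}(x_j)\bigr)_{1\le i,j\le d}=\det\bigl(\Pr(X_{k+i}\in J_j)\bigr)_{0\le i,j\le d}.
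\]
On the right, a row belonging to $X_0$ is $(1,0,\ldots,0)$, and a row belonging to $X_{m+1}$ is $(0,\ldots,0,1)$. After expanding along such rows, we are left with an integral of positive minors of the system $(M_k)$. Thus all minors of order at most $r$ formed from consecutive functions $N_k$ are positive. By Fekete's criterion \cite[Chapter 2]{Karlin}, all minors of order at most $r$ are then positive.

(ii) Write $p_{kj}=\Pr(X_k\in I_j)$. For $k\le j<m$, the TP$_2$ property gives
\[
p_{k,j+1}\le p_{kj}\,p_{j,j+1}/p_{jj}\le p_{kj}/3.
\]
The case $j\le k$ is symmetric, and the first bound follows. The second follows by summing geometric series, since $N_k\le\min\{\Phi_k,1-\Phi_{k+1}\}$.
\end{proof}

\begin{proof}[Proof of the right-hand bounds in Theorems \ref{thm:finite} and \ref{thm:infinite}]
Let $\varepsilon>0$ be a small absolute constant. For finite $r$, put $r'=\max\{r+2,r_0\}$ and
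\[
m=\Bigl\lfloor\frac{\varepsilon n}{\log r'\,\log n\,(1+r'/\log n)^{1/3}}\Bigr\rfloor.
\]
For $r=\infty$, put $r'=\infty$ and $m=\lfloor\varepsilon n^{3/4}(\log n)^{-5/4}\rfloor$. If $m<r_0$, then the claimed bound exceeds a positive absolute constant, and the independence copula suffices.

Otherwise, apply Theorem \ref{thm:densities} with order $\min\{r',m\}$. For small $\varepsilon$, we obtain an STP$_{r+2}$ system of degree at most $n-2$. With $N_k$ as in Lemma \ref{lem:diff}, let
\begin{equation}\label{phi}
q_k=\int_0^1N_k(x)\,\dd x,\qquad\phi_k=N_k/q_k,\qquad k=0,\ldots,m.
\end{equation}
Then (\ref{cstar}) is the density of a copula of degree $n$, and it is TP$_r$ by the Binet--Cauchy formula. Under this copula, $U$ and $V$ are independent with density $\phi_k$, given an index $k$ drawn with probability $q_k$. Therefore, by Lemma \ref{lem:diff}(ii),
\[
E[(U-V)^2]\le2\int_0^1\sum_{k=0}^m\Bigl(x-\frac km\Bigr)^2N_k(x)\,\dd x\lesssim\frac1{m^2}.
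\]
The bounds now follow from (\ref{rho}).
\end{proof}

\begin{remark}
For B-splines of degree $d$ on $s\ge d$ equal intervals, the formula of Dou, et al.\ \cite{DKLR} gives a deficit of order $(d+1)/s^2$. The spline space contains the polynomials of degree $d$. By Theorem \ref{thm:infinite}, if $d\to\infty$ and $d\le s=o((d/\log d)^{5/4})$, then the same spline space carries TP$_\infty$ copulas whose deficit is of smaller order than that of every B-spline copula on these knots.
\end{remark}

\section{The maximum correlation: An upper bound}\label{sec:bound}

We prove the left-hand bounds in (\ref{finite}) and (\ref{infinite}) for general Markov kernels.

\begin{theorem}\label{thm:lower}
Let $2\le r\le n$, and let $K(u,\cdot)$, $u\in[0,1]$, be probability measures on $[0,1]$. Suppose that $K(u,J)$ is a polynomial in $u$ of degree at most $n$ for each interval $J$. Suppose also that $\det(K(u_i,J_j))_{d\times d}\ge0$ for all $d\le r$, all $u_1<\cdots<u_d$, and all disjoint intervals $J_1<\cdots<J_d$. Then
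\[
\sigma^2:=\int_0^1\!\!\int(v-u)^2\,K(u,\dd v)\,\dd u\ \gtrsim\ \Bigl(\frac{\log r\,\log n}n\Bigr)^2.
\]
\end{theorem}

Taking $K(u,\dd v)=c(u,v)\,\dd v$ gives the left-hand bound in (\ref{finite}), and the case $r=n$ gives that in (\ref{infinite}). The idea is that total positivity forces certain minors to decay exponentially away from the diagonal, and a polynomial needs a large degree to decay in this way.

To prove Theorem \ref{thm:lower}, we need the following lemma. Part (i) belongs to a known family of inequalities (see Skandera \cite{Sk}). The standard facts about totally positive matrices that we use can be found in \cite{FJ,Pinkus}.

\begin{lemma}\label{lem:minors}
Let $A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}$ have $\ell\times\ell$ blocks, and suppose that all minors of $A$ are nonnegative.
\begin{itemize}
\item[(i)] We have $\det A_{12}\det A_{21}\le\det A_{11}\det A_{22}$.
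\item[(ii)] Suppose that the row sums of $A$ are at most $1$ and its diagonal entries are at least $3/4$. Then $\det A_{11}\ge2^{-\ell}$ and $\det A_{12}\le\delta_\ell\det A_{11}$, where
\[
\delta_\ell=2^{-\ell^2}\prod_{i=1}^{2\ell-1}\frac1{m_i!},\qquad m_i=\min\{i,2\ell-i\}.
\]
In particular, $\log(1/\delta_\ell)\gtrsim\ell^2\log(2\ell)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Whitney's density theorem, we may assume that all minors are positive. Let $D_{ij}$ be the minor with rows $i+1,\ldots,i+\ell$ and columns $j+1,\ldots,j+\ell$. The Desnanot--Jacobi identity gives $D_{ij}D_{i+1,j+1}\ge D_{i,j+1}D_{i+1,j}$. Multiplying these inequalities over $0\le i,j<\ell$ proves (i).

(ii) By Gershgorin's theorem, every eigenvalue of a principal submatrix of $A$ has modulus at least $1/2$. Hence $\det A_{11}\ge2^{-\ell}$, and $A$ is nonsingular. By the Loewner--Whitney factorization, $A=LU$, where $L$ is lower triangular and $U$ is a product of elementary matrices $I+tE_{i,i+1}$ with $t\ge0$. The upper right block of $U$ has determinant $\det A_{12}/\det A_{11}$.

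The parameters $t$ of the factors with index $i$ add up to the entry $U_{i,i+1}$. This entry is the last component of $A_{[i]}^{-1}\mathbf a$, where $A_{[i]}$ is the leading $i\times i$ submatrix and $\mathbf a$ consists of the first $i$ entries of column $i+1$. Diagonal dominance gives $\|A_{[i]}^{-1}\|_\infty\le2$, and $\|\mathbf a\|_\infty\le1/4$. Thus $U_{i,i+1}\le1/2$.

Now expand the upper right minor of $U$ by the Binet--Cauchy formula. Each nonzero term corresponds to a set of elementary factors that carries $\{1,\ldots,\ell\}$ to $\{\ell+1,\ldots,2\ell\}$ by moves $i\to i+1$, and it equals the product of their parameters. Such a set contains exactly $m_i$ factors with index $i$. The minor is therefore at most $\prod_iU_{i,i+1}^{m_i}/m_i!$, which is at most $\delta_\ell$ because $\sum_im_i=\ell^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The hypotheses remain true when $n$ is increased, so we may assume that $n$ exceeds any given absolute constant. We have $\sigma>0$, since $K(u,J)$ is continuous in $u$. We may also assume that $\sigma\le n^{-1/2}$. Put
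\[
\ell=\min\{\lfloor r/2\rfloor,\lfloor n^{1/4}\rfloor\},\qquad h=100\sigma,\qquad x_0=2\ell h\le200n^{-1/4}.
\]
Let $f(u)=\int(v-u)^2K(u,\dd v)$ on $[0,1]$ and $f=0$ elsewhere. By the Hardy--Littlewood maximal inequality, there is $u_0\in[1/3,2/3]$ such that
\[
\int_{u_0-t}^{u_0+t}f(u)\,\dd u\le20\sigma^2t\quad\text{for all }t>0.
\]

Consider the cells $[u_0+jh,u_0+(j+1)h)$ that lie within distance $1/3$ of $u_0$. Call a cell $J$ \textit{good} if its middle half contains a point $g$ with $f(g)\le h^2/64$. In that case $K(g,J)\ge3/4$, by Chebyshev's inequality. Any other cell contributes at least $h^3/128$ to the integral of $f$. Hence, among the first $j$ cells on either side of $u_0$, fewer than $j/2$ fail to be good.

Working outwards from $u_0$, group the good cells into blocks of $\ell$. Number the blocks $0,1,\ldots$ to the right and $-1,-2,\ldots$ to the left. For $t\ge0$ and $(t+1)x_0\le1/3$, the blocks $t$ and $-t$ exist and lie within distance $(t+1)x_0$ of $u_0$. Let $J^t_1<\cdots<J^t_\ell$ be the cells of block $t$, and let $\mathbf g^t$ be the vector of their chosen points. For an increasing vector $\mathbf u\in[0,1]^\ell$, put
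\[
D(\mathbf u,t)=\det\bigl(K(u_i,J^t_j)\bigr)\in[0,1].
\]
Lemma \ref{lem:minors}(ii) gives $D(\mathbf g^t,t)\ge2^{-\ell}$ and $D(\mathbf g^t,t+1)\le\delta_\ell D(\mathbf g^t,t)$. If $\mathbf u$ lies entirely to the left of block $t$, then Lemma \ref{lem:minors}(i), with rows $(\mathbf u,\mathbf g^t)$, yields
\[
D(\mathbf u,t+1)\le\delta_\ell\,D(\mathbf u,t).
\]
Symmetrically, $D(\mathbf u,t-1)\le\delta_\ell D(\mathbf u,t)$ if $\mathbf u$ lies entirely to the right of block $t$.

Let $P(x)=D(\mathbf g^0+(x,\ldots,x),0)$ for $|x|\le1/4$. This is a polynomial of degree at most $\ell n$, and $P(0)\ge2^{-\ell}$. Iterating the last two inequalities, we find that $P(x)\le\delta_\ell^{\,t}$ when $(t+2)x_0\le|x|\le1/4$. Consequently,
\[
0\le P(x)\le e^{-\kappa|x|}\quad\text{for }6x_0\le|x|\le\tfrac14,\qquad\text{where }\kappa=\frac{\log(1/\delta_\ell)}{2x_0}.
\]

The trigonometric polynomial $Q(z)=P(\frac14\sin z)$ has degree at most $\ell n$. It satisfies $|Q|\le1$ on $\mathbb R$, and $\log|Q(t)|\le-\kappa t/8$ for $48x_0\le t\le1$. The functions $e^{\pm i\ell nz}Q(z)$ are bounded in the upper and lower half-planes, respectively. So for nonreal $z$ with $|z|=x_0$, the Poisson inequality gives
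\[
\log|Q(z)|\le|\mathrm{Im}\,z|\Bigl(\ell n+\frac1\pi\int_{\mathbb R}\frac{\log|Q(t)|}{|t-z|^2}\,\dd t\Bigr)\le|\mathrm{Im}\,z|\Bigl(\ell n-\frac\kappa{32\pi}\log\frac1{48x_0}\Bigr).
\]
On this circle the mean of $|\mathrm{Im}\,z|$ is $2x_0/\pi$, and the mean of $\log|Q|$ is at least $\log Q(0)\ge-\ell\log2$. It follows that, for large $n$,
\[
\ell nx_0\ge\frac{\log(1/\delta_\ell)}{64\pi}\log\frac1{48x_0}-\frac{\pi\log2}2\,\ell\ \gtrsim\ \ell^2\log(2\ell)\log n.
\]
Since $x_0=200\ell\sigma$ and $\log(2\ell)\gtrsim\log r$, the proof is complete.
\end{proof}

\section{The construction: Total positivity}\label{sec:tp}

Translates of a sharply peaked polynomial need not be totally positive. We show that they become so after suitable averaging. For $a\ge0$, define
\[
L_af(x)=\int_0^x\Bigl(\frac yx\Bigr)^af(y)\,\dd y,\qquad R_af(x)=\int_x^1\Bigl(\frac{1-y}{1-x}\Bigr)^af(y)\,\dd y.
\]
These operators map polynomials to polynomials. A \textit{chain} is a finite product $G$ of operators $L_a$ and $R_a$, with possibly different exponents, and of multiplications by polynomials $w$ that are positive on $[0,1]$. Let $A$ be the largest exponent in $G$ plus the number of integral operators in $G$. Summing over the multipliers in $G$, let
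\[
b=\sum_w\max_{[0,1]}\frac{|w'|}w,\qquad\Omega=\sum_w\log\frac{\max_{[0,1]}w}{\min_{[0,1]}w}.
\]

\begin{theorem}\label{thm:mask}
Let the chain $G$ contain at least $r$ operators of each of the types $L$ and $R$. Let $c_1<\cdots<c_m$ have spacing $h$, and suppose that the intervals $J_k=[c_k-h/4,c_k+h/4]$ lie in $[1/4,3/4]$. Put
\[
\Lambda(t)=\Bigl(4A+\frac{4(1+\log r)}h\Bigr)t+\min\{4bt,\,r\Omega\}.
\]
If $\psi\ge0$ is continuous on $[-1,1]$ and
\begin{equation}\label{tail}
\int_{h/4\le|t|\le1}\psi(t)\,e^{\Lambda(2|t|)}\,\dd t<\frac1{2r}\int_{|t|\le h/4}\psi(t)\,\dd t,
\end{equation}
then the system $G\psi_1,\ldots,G\psi_m$, where $\psi_k(y)=\psi(y-c_k)$, is STP$_r$.
\end{theorem}

Fix $d\le r$ and a point $x$ of $\mathcal D=\{y\in\mathbb R^d:0<y_1<\cdots<y_d<1\}$. For continuous $f_1,\ldots,f_d$, we have
\begin{equation}\label{compose}
\det\bigl(Gf_j(x_i)\bigr)=\int_{\mathcal D}F(y)\det\bigl(f_j(y_i)\bigr)\,\dd y,
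\end{equation}
where $F$ is obtained as follows. Start with the point mass at $x$, and read the factors of $G$ from left to right. A multiplier $w$ replaces $F$ by $F\prod_iw(y_i)$. The operators $L_a$ and $R_a$ replace $F$, respectively, by the densities
\begin{align}
F^L(y)&=\int_{y_i<z_i<y_{i+1},\ 1\le i\le d}\ \prod_{i=1}^d\Bigl(\frac{y_i}{z_i}\Bigr)^aF(\dd z),\label{FL}\\
F^R(y)&=\int_{y_{i-1}<z_i<y_i,\ 1\le i\le d}\ \prod_{i=1}^d\Bigl(\frac{1-y_i}{1-z_i}\Bigr)^aF(\dd z),\label{FR}
\end{align}
with $y_0=0$ and $y_{d+1}=1$. Indeed, (\ref{FL}) follows on taking the factors $z_i^{-a}$ out of $\det(L_af_j(z_i))$ and differencing the rows, and (\ref{FR}) is its mirror image. The final function $F$ is bounded, nonnegative and not identically zero. Write $\Delta_l(y)=\prod_{1\le i<j\le l}(y_j-y_i)$.

\begin{lemma}\label{lem:mono}
Let $\Theta=F/\Delta_d$. In the coordinatewise order on $\mathcal D$, the function $\Theta(y)\prod_iy_i^{-A-b}$ is nonincreasing and the function $\Theta(y)\prod_i(1-y_i)^{-A-b}$ is nondecreasing.
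\end{lemma}

\begin{proof}
We use the following result of Dixon \cite{Dixon} and Anderson \cite{Anderson}. Let $t_0<\cdots<t_l$, let $(\omega_0,\ldots,\omega_l)$ have the Dirichlet distribution with parameters $s_0,\ldots,s_l>0$, and define $z_1<\cdots<z_l$ by
\begin{equation}\label{DA}
\sum_{i=0}^l\frac{\omega_i}{\zeta-t_i}=\frac{\prod_{j=1}^l(\zeta-z_j)}{\prod_{i=0}^l(\zeta-t_i)}.
\end{equation}
Then $t_{j-1}<z_j<t_j$, and on this region $z$ has density
\[
\text{const}\cdot\Delta_l(z)\prod_{i,j}|z_j-t_i|^{s_i-1}\prod_{i<j}(t_j-t_i)^{1-s_i-s_j},
\]
where the constant depends only on the $s_i$. Implicit differentiation shows that, for fixed $\omega$, each $z_j$ increases with each $t_i$.

Say that a nonnegative function $F$ on $\mathcal D$ has property $(l,\alpha)$ if
\[
\Theta_{l,\alpha}(y)=\frac{F(y)}{\Delta_l(y)\prod_{i\le l}y_i^\alpha}
\]
is nonincreasing in $(y_1,\ldots,y_l)$ when the other coordinates are fixed. Property $(0,\alpha)$ is vacuous, and property $(l,\alpha)$ implies property $(l-1,\alpha)$. Suppose that $F$ has property $(l,\alpha)$. We consider the three kinds of factor.

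(i) A multiplier $w$ produces property $(l,\alpha+b_w)$, where $b_w=\max|w'|/w$, because $y^{-b_w}w(y)$ is nonincreasing on $(0,1)$.

(ii) If $l<d$ and $a\le\alpha$, then $F^L$ has property $(l+1,\alpha)$. To see this, apply (\ref{DA}) with nodes $y_1,\ldots,y_{l+1}$ and all $s_i=1$. The density of $(z_1,\ldots,z_l)$ is proportional to $\Delta_l(z)/\Delta_{l+1}(y)$. Setting $\zeta=0$ gives $\prod_{j\le l}z_j/\prod_{i\le l+1}y_i=\sum_i\omega_{i-1}/y_i$. Hence
\[
\frac{F^L(y)}{\Delta_{l+1}(y)\prod_{i\le l+1}y_i^\alpha}=\text{const}\prod_{i>l+1}y_i^a\int E\Biggl[\biggl(\sum_{i=1}^{l+1}\frac{\omega_{i-1}}{y_i}\biggr)^{\alpha-a}\Theta_{l,\alpha}(z)\Biggr]\prod_{i>l}\frac{\dd z_i}{z_i^a},
\]
where the integral is over $y_i<z_i<y_{i+1}$, $i>l$. When $y_1,\ldots,y_{l+1}$ increase, the expression in brackets does not increase, and the range of $z_{l+1}$ shrinks. This proves the claim. For $l=0$, the same argument applies when $F$ is a point mass.

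(iii) The function $F^R$ has property $(l,\alpha+1)$. For $l\ge1$, apply (\ref{DA}) with nodes $0,y_1,\ldots,y_l$ and parameters $\alpha+1,1,\ldots,1$. The density of $(z_1,\ldots,z_l)$ is now proportional to $\Delta_l(z)\prod_{j\le l}z_j^\alpha\big/\bigl(\Delta_l(y)\prod_{i\le l}y_i^{\alpha+1}\bigr)$. Setting $\zeta=1$ in (\ref{DA}), we obtain
\[
\frac{F^R(y)}{\Delta_l(y)\prod_{i\le l}y_i^{\alpha+1}}=\text{const}\int E\Biggl[\biggl(\omega_0+\sum_{i=1}^l\frac{\omega_i}{1-y_i}\biggr)^{-a}\Theta_{l,\alpha}(z)\Biggr]\prod_{i>l}\Bigl(\frac{1-y_i}{1-z_i}\Bigr)^a\dd z_i,
\]
where the integral is over $y_{i-1}<z_i<y_i$, $i>l$. When $y_1,\ldots,y_l$ increase, neither the expression in brackets nor the range of integration increases.

Start with $l=0$ and with $\alpha$ equal to the largest exponent in $G$. Each operator of type $L$ raises $l$ by one until $l=d$. After that it preserves property $(d,\alpha)$, by (ii) with $l=d-1$. There are at least $d$ such operators, so the final $F$ has property $(d,A+b)$. This is the first assertion. The second follows by the reflection $y\mapsto1-y$, which exchanges $L_a$ and $R_a$.
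\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mask}]
Fix $k_1<\cdots<k_d$ and $y'\in J_{k_1}\times\cdots\times J_{k_d}$. For $y\in\mathcal D$, write $\epsilon_i=|y_i-y_i'|$. Compare both $y$ and $y'$ with their coordinatewise maximum, which lies in $\mathcal D$. Since $y_i'\in[1/4,3/4]$, Lemma \ref{lem:mono} gives
\[
\Theta(y)\le\Theta(y')\exp\Bigl(4(A+b)\sum_i\epsilon_i\Bigr).
\]
In particular, $\Theta(y')>0$. The same inequality holds, with $b=0$, for the chain obtained by deleting all multipliers from $G$. Restoring a multiplier $w$ changes $F$ by a factor between $(\min w)^d$ and $(\max w)^d$. Thus we also have $\Theta(y)\le\Theta(y')\exp(r\Omega+4A\sum_i\epsilon_i)$.

Extend $\Theta$ symmetrically to the points of $(0,1)^d$ with distinct coordinates, so that $F=\Delta_d\Theta$ is antisymmetric. Both bounds remain valid, because sorting $y$ does not increase $\sum_i\epsilon_i$. Moreover, $y_j'-y_i'\ge(j-i)h/2$ for $i<j$, and so
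\[
\frac{|\Delta_d(y)|}{\Delta_d(y')}\le\prod_{i<j}\Bigl(1+\frac{2(\epsilon_i+\epsilon_j)}{(j-i)h}\Bigr)\le\exp\Bigl(\frac{4(1+\log r)}h\sum_i\epsilon_i\Bigr).
\]
Combining these estimates and using the subadditivity of $\Lambda$, we obtain
\begin{equation}\label{compare}
|F(y)|\le F(y')\prod_{i=1}^de^{\Lambda(|y_i-y_i'|)}.
\end{equation}

By (\ref{compose}),
\[
\det\bigl(G\psi_{k_j}(x_i)\bigr)=\int_{(0,1)^d}F(y)\prod_{i=1}^d\psi_{k_i}(y_i)\,\dd y=\sum_{S\subset\{1,\ldots,d\}}\mathcal I_S,
\]
where $\mathcal I_S$ is the integral over the set on which $y_i\notin J_{k_i}$ precisely for $i\in S$. We have $\mathcal I_\emptyset>0$. For $S\ne\emptyset$, apply (\ref{compare}) with $y_i'=y_i$ for $i\notin S$. For $i\in S$, average $y_i'$ over $J_{k_i}$ with weight $\psi_{k_i}$, and note that $|y_i-y_i'|\le2|y_i-c_{k_i}|$. Then (\ref{tail}) gives $|\mathcal I_S|\le(2r)^{-|S|}\mathcal I_\emptyset$. Since $(1+1/(2r))^d-1\le e^{1/2}-1<1$, the determinant is positive.
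\end{proof}

To meet condition (\ref{tail}), we use fast decreasing polynomials. Their general theory is due to Ivanov and Totik \cite{IT}; the following explicit version is enough here.

\begin{lemma}\label{lem:fast}
Let $0<\tau\le1$ and $\mu\tau\ge2$. There is a polynomial $\psi_{\mu,\tau}$ of degree $\lesssim\mu\log(\mu\tau)$, with values in $[0,1]$ on $[-1,1]$, such that
\[
\psi_{\mu,\tau}(t)\ge\frac12\quad\text{for }|t|\le\frac1{30\mu},\qquad\psi_{\mu,\tau}(t)\le e^{-\mu\min\{|t|,\tau\}}\quad\text{for }\frac1\mu\le|t|\le1.
\]
\end{lemma}

\begin{proof}
For odd $q$ and $t=\sin\theta$, the function
\[
D_q(t)=\frac{\sin q\theta}{q\sin\theta}=\frac1q\sum_{|i|<q/2}\cos2i\theta
\]
is a polynomial in $t$ of degree $q-1$. It satisfies $|D_q(t)|\le\min\{1,1/(q|t|)\}$ and $D_q(t)\ge1-q^2t^2/2$. Choose $j_1$ with $5\mu\le3^{j_1}<15\mu$, let $j_0$ be the least integer with $3^{j_0}\tau\ge3$, and put
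\[
\psi_{\mu,\tau}=\prod_{j=j_0}^{j_1}\bigl(D_{3^j}\bigr)^{2\cdot3^{j_1-j}}.
\]
The degree is at most $2\cdot3^{j_1}(j_1-j_0+1)\lesssim\mu\log(\mu\tau)$. For $|t|\le3^{-j_1}/2$, the product is at least $1-t^2\sum_j3^{j_1+j}\ge5/8$. For $|t|\ge1/\mu$, let $t'=\min\{|t|,\tau\}$, and choose $j$ with $3\le3^jt'<9$. Then $j_0\le j\le j_1$, and the $j$th factor is at most
\[
9^{-3^{j_1-j}}\le\exp\bigl(-\tfrac19\,3^{j_1}t'\log9\bigr)\le e^{-\mu t'}.\qedhere
\]
\end{proof}

\section{The construction: Concentration}\label{sec:conc}

Theorem \ref{thm:mask} requires $2r$ averaging steps. With exponent $a$, these spread a point mass over a width of about $\sqrt r/a$, and a large $a$ is expensive because $\psi$ must decay faster than $e^{-a|t|}$. We therefore interrupt the averaging from time to time by a multiplier that is peaked on a lattice. Each multiplier pulls the mass back to its lattice point before it can reach a neighbouring one, so the spreading does not accumulate.

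Let $r_0\le r\le m$. We first fix a large absolute constant $K_0$, and then take $r_0$ sufficiently large. Put
\begin{equation}\label{param}
\begin{gathered}
h=\frac1{5m},\qquad\nu=140m,\qquad\lambda=K_0\Bigl(1+\frac r{\log m}\Bigr)^{1/3}\log r,\qquad a=\lambda\nu,\\
\ell=1+\Bigl\lceil\frac{\lambda^2}{20\log r}\Bigr\rceil,\qquad B=\Bigl\lceil\frac r\ell\Bigr\rceil,\qquad p=\lceil300\log r\rceil.
\end{gathered}
\end{equation}
In each direction there will be $B$ rounds, each consisting of $\ell$ averaging steps and one multiplier. For large $r_0$, we have $\ell\le m$, $B\le r/2$ and $r\le B\ell\le2m\le a/70$.

Let $\beta$ have the beta distribution with parameters $(a,\ell)$. The density of $\eta=-\log\beta$ is proportional to $e^{-a\eta}(1-e^{-\eta})^{\ell-1}$. It is log-concave, with mode $\eta_0=\log(1+(\ell-1)/a)$. Let $g$ be the density of $\xi=\nu(\eta-\eta_0)$, and let
\[
W(s)=(2+\cos2\pi s)^p.
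\]

\begin{lemma}\label{lem:walk}
Let $S_t=s+\xi_1+\cdots+\xi_t$, where the $\xi_t$ are independent with density $g$, and let $Z(s)=E\bigl[\prod_{t=1}^BW(S_t)\bigr]$. Then $\max Z\le r^3\min Z$, and
\[
E\Bigl[\prod_{t=1}^BW(S_t);\ |S_B-s|>2\Bigr]\le r^{-4}Z(s).
\]
\end{lemma}

\begin{proof}
We have
\[
-(\log g)''(\xi)=\frac{\ell-1}{4\nu^2\sinh^2\bigl((\eta_0+\xi/\nu)/2\bigr)}.
\]
Here $(\ell-1)/a\le1/(140\lambda)$ is small, and $(\ell-1)/\lambda\ge K_0/20$ is large. So, as $K_0\to\infty$, the right side is asymptotic to $\lambda^2/(\ell-1)$, and hence to $20\log r$, uniformly for $|\xi|\le1$. We fix $K_0$ so that the relative error is at most $1/100$. Using log-concavity for the second bound below, we obtain
\begin{equation}\label{g}
\frac{g(\xi)}{g(0)}\ge r^{-10.1\xi^2}\quad(|\xi|\le1),\qquad\frac{g(\xi)}{g(0)}\le r^{-7.9|\xi|}\quad(|\xi|\ge4/5).
\end{equation}
Thus $\bar g(\xi)=\sum_{j\in\mathbb Z}g(\xi+j)$ lies between $r^{-2.6}g(0)$ and $3g(0)$, and $\max\bar g\le r^3\min\bar g$.

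Define $1$-periodic functions by $Z_B=1$ and
\[
Z_{t-1}(s)=\int_0^1\bar g(s'-s)\,W(s')\,Z_t(s')\,\dd s'.
\]
Then $Z_0=Z$, and $\max Z_t\le r^3\min Z_t$ for all $t$. This proves the first assertion.

Let $Q$ be the law of the walk reweighted by $\prod_tW(S_t)/Z(s)$. Under $Q$, the walk is a Markov chain, and the density of $S_t$ given $S_{t-1}$ is proportional to $g(\cdot-S_{t-1})WZ_t$. Reducing modulo $1$, we find that
\[
Q\bigl(\mathrm{dist}(S_t,\mathbb Z)>\tfrac1{10}\bigr)\le r^6\,\frac{\int_{1/10\le|u|\le1/2}W(u)\,\dd u}{\int_{|u|\le1/20}W(u)\,\dd u}\le10r^6\Bigl(\frac{2.81}{2.95}\Bigr)^p\le r^{-6}
\]
for $1\le t\le B$.

Now condition on $S_{t-1}$ and on $S_t$ modulo $1$. Then $\xi_t$ lies in a known coset $\zeta+\mathbb Z$, with $|\zeta|\le1/2$. Since $WZ_t$ is periodic, $\xi_t$ equals $\zeta+j$ with probability $g(\zeta+j)/\bar g(\zeta)$. By (\ref{g}),
\[
Q(|\xi_1|>1)\le3r^{-7.9+2.6}\le r^{-5}.
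\]
If $S_{t-1}$ and $S_t$ are both within $1/10$ of integers, then $|\zeta|\le1/5$, and these two integers coincide exactly when $\xi_t=\zeta$. By (\ref{g}), the conditional probability that they differ is at most $3r^{-6.3+0.5}\le r^{-5}$.

Hence, outside an event of probability at most $B(r^{-6}+r^{-5})\le r^{-4}$, we have $|S_1-s|\le1$, and $S_1,\ldots,S_B$ all lie within $1/10$ of the same integer. In that case $|S_B-s|\le2$.
\end{proof}

Next, we replace the periodic weight by a polynomial.

\begin{lemma}\label{lem:weight}
For all large $\nu$ and all real $\theta$, there is a polynomial $u$ of degree $\lesssim\nu$ such that $1/2\le u\le4$ and $|u'|\lesssim\nu$ on $[0,1]$, and such that
\[
u(x)-2-\cos(2\pi\nu\log x+\theta)
\]
is at most $e^{-\nu}$ on $(0,1]$ and at least $-3e^{-\nu}$ on $[1/4,1]$.
\end{lemma}

\begin{proof}
The function $\gamma(x)=1+\cos(2\pi\nu\log x+\theta)$ is analytic and bounded by $2e^{\pi^2\nu}$ in the disc $|x-1|<1$. Let $q$ be its Taylor polynomial at $1$, of degree a sufficiently large absolute multiple of $\nu$. By Cauchy's estimates, $|q-\gamma|\le e^{-\nu}$ and $|q'-\gamma'|\le1$ on $[1/8,1]$, and $|q|\le e^{11\nu}$ on $[0,1]$.

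Let $\chi(x)$ be the probability that a binomial variable with parameters $(d,x)$ exceeds $3d/16$, where $d=\lceil1536\nu\rceil$. This is a polynomial of degree at most $d$, with $0\le\chi\le1$ and $|\chi'|\le d$ on $[0,1]$. By Hoeffding's inequality, $\chi\le e^{-12\nu}$ on $[0,1/8]$ and $\chi\ge1-e^{-12\nu}$ on $[1/4,1]$.

Put $u=1+\chi q$. On $[0,1/8]$ we have $|u-1|\le e^{-\nu}$, so Markov's inequality for polynomials gives $|u'|\lesssim\nu^2e^{-\nu}$ there. The remaining assertions follow from $0\le\gamma\le2$ and from $|\gamma'|\lesssim\nu$ on $[1/8,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:densities}]
We proceed in three steps.

\smallskip
(i) \textit{The polynomials and their degree.} Let
\[
Tf(x)=E[\beta f(x\beta)]=\text{const}\cdot x^{-\ell}\int_0^x\Bigl(\frac yx\Bigr)^a(x-y)^{\ell-1}f(y)\,\dd y=\text{const}\cdot x^{-\ell}L_a^\ell f(x).
\]
The operator $T$ preserves the degree of a polynomial. For $t=1,\ldots,B$, let $w_t=u^p$, where $u$ is given by Lemma \ref{lem:weight} with $\theta=-2\pi\nu t\eta_0$. Define
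\[
H=w_BT\,w_{B-1}T\cdots w_1T,
\]
and let $\widetilde H$ be the conjugate of $H$ by the reflection $x\mapsto1-x$.

We have the operator identity $x^{-\ell}L_\alpha=L_{\alpha+\ell}\,x^{-\ell}$. Use it to move all negative powers in $H$ to the left, and use its reflection to move all those in $\widetilde H$ to the right. This shows that
\[
G=x^{B\ell}\,H\widetilde H\,(1-x)^{B\ell}
\]
is a positive multiple of a chain. The chain has $2B$ multipliers and $B\ell\ge r$ integral operators of each type, with exponents in $[a-B\ell,a+B\ell]$. Hence
\[
A\le2a,\qquad b\lesssim Bp/h,\qquad\Omega\le2Bp\log8.
\]
Also $4(1+\log r)/h\le a$. So there is an absolute constant $K_1\ge4$ such that, with $\kappa=K_1Bp/h$,
\begin{equation}\label{Lambda}
\Lambda(2t)\le18at+\kappa\min\{t,rh\},\qquad t\ge0.
\end{equation}

Let $\mu=40a$, $\psi=\psi_{\mu,1}\,\psi_{\kappa,rh}$, and $c_k=\frac25+(k-\frac12)h$. Define
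\[
f_k(y)=(1-y)^{B\ell}\psi(y-c_k),\qquad\widehat M_k=H\widetilde Hf_k,\qquad k=1,\ldots,m.
\]
Since $\log\mu\lesssim\log m$ and $\log(\kappa rh)\lesssim\log r$, Lemmas \ref{lem:fast} and \ref{lem:weight} give
\[
\deg\widehat M_k\lesssim m\lambda\log m+mBp\log r\lesssim m\Bigl(\lambda\log m+(\log r)^2+\frac{r(\log r)^3}{\lambda^2}\Bigr).
\]
By the choice of $\lambda$ in (\ref{param}), this is bounded as in (\ref{degree}).

\smallskip
(ii) \textit{Total positivity.} By Lemma \ref{lem:fast}, the integral of $\psi$ over $|t|\le h/4$ is at least $1/(60(\mu+\kappa))$, and
\[
\int_{h/4\le|t|\le1}\psi(t)\,e^{20a|t|+\kappa\min\{|t|,rh\}}\,\dd t\le\frac4\mu\,e^{-\mu h/8}.
\]
Now $\mu h/8=140\lambda\ge140\log r$ and $\kappa/\mu\lesssim r^2$. For large $r_0$, it follows that
\begin{equation}\label{small}
\int_{h/4\le|t|\le1}\psi(t)\,e^{20a|t|+\kappa\min\{|t|,rh\}}\,\dd t\le r^{-10}\int_{|t|\le h/4}\psi(t)\,\dd t.
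\end{equation}
Together with (\ref{Lambda}), this implies (\ref{tail}). By Theorem \ref{thm:mask}, the system $\widehat M_k=x^{-B\ell}G\psi_k$ is STP$_r$.

\smallskip
(iii) \textit{Concentration.} If $Y$ has density $f$ on $(0,1)$, then $Tf$ is the density of $Y/\beta$ restricted to $(0,1)$. Therefore $\int_JHf=\int_0^1f(y)H(y,J)\,\dd y$ for $J\subset(0,1)$, where
\[
H(y,J)=E\Bigl[\prod_{t=1}^Bw_t(Y_t);\ Y_B\in J\Bigr],\qquad Y_t=\frac y{\beta_1\cdots\beta_t},
\]
and the $\beta_t$ are independent copies of $\beta$. The process $S_t=\nu(\log Y_t-t\eta_0)$ is the walk of Lemma \ref{lem:walk}, started at $\nu\log y$. The sequence $Y_t$ is increasing. So on the event $Y_B<1$, Lemma \ref{lem:weight} shows that $\prod_tw_t(Y_t)/\prod_tW(S_t)$ is at most $2$, and that it is at least $3/4$ if $y\ge1/4$.

Put $\vartheta=e^{B\eta_0}\in[1,e^{1/70}]$. Call a move from $y$ to $x$ \textit{regular} if $|x-\vartheta y|\le3/\nu$. The move from $y$ to $Y_B$ is regular whenever $|S_B-S_0|\le2$, and a regular move from $y\le3/4$ ends below $1$. Writing $Z_y=Z(\nu\log y)$ and $z=\min Z$, we obtain from Lemma \ref{lem:walk}
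\begin{equation}\label{Hbounds}
\begin{gathered}
z\le Z_y\le r^3z,\qquad H(y,(0,1))\le2Z_y,\qquad H(y,\text{irregular})\le2r^{-4}Z_y,\\
H(y,\text{regular})\ge Z_y/2\quad\text{if }y\in[1/4,3/4].
\end{gathered}
\end{equation}
The reflected statements hold for $\widetilde H$.

The measure $\widehat M_k(x)\,\dd x$ is obtained by choosing $y$ with weight $f_k$, moving by $\widetilde H$, and then moving by $H$. Let
\[
\Sigma=z\int_{J_k}f_k(y)\,Z_{1-y}\,\dd y\ \ge\ z^2\int_{J_k}f_k(y)\,\dd y.
\]
If $y\in J_k\subset[2/5,3/5]$, then a regular first move ends in $[1/4,3/4]$. By (\ref{Hbounds}), the paths that start in $J_k$ and make two regular moves have weight at least $\Sigma/4$. Those that start in $J_k$ and make at least one irregular move have weight at most $8\Sigma/r$.

For $y\notin J_k$ and $y'\in J_k$, we have
\[
\Bigl(\frac{1-y}{1-y'}\Bigr)^{B\ell}\le e^{8B\ell|y-c_k|}\le e^{20a|y-c_k|}.
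\]
So, by (\ref{small}), the mass of $f_k$ outside $J_k$ is at most $r^{-10}$ times its mass in $J_k$. The paths that start outside $J_k$ therefore have weight at most $4r^{-4}\Sigma$. For large $r_0$, the paths that start in $J_k$ and make two regular moves thus carry at least $3/4$ of the total weight.

Such a path ends within $3(1+\vartheta)/\nu\le h/4$ of $\alpha(y)$, where $\alpha(y)=\vartheta-\vartheta^2(1-y)$. The affine map $\alpha$ has slope at least $1$, so the path ends in $\alpha([c_k-h/2,c_k+h/2])$. These $m$ intervals divide $\alpha([2/5,3/5])\subset(0,1)$ into equal parts. Finally, restrict the $\widehat M_k$ to $\alpha([2/5,3/5])$, map this interval affinely and increasingly onto $[0,1]$, and normalize each function to have integral $1$. The resulting densities $M_k$ satisfy (\ref{conc}), and they retain the degree bound and the STP$_r$ property.
\end{proof}

This also completes the proofs of Theorems \ref{thm:finite} and \ref{thm:infinite}.

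\section{Variation diminishing approximation by polynomials}\label{sec:vd}

Schoenberg \cite{Schoenberg} showed that a Bernstein polynomial of $f$ crosses no straight line more often than $f$ does. Its error on $C^2[0,1]$ is of order $1/n$. Our construction keeps the first property and improves the second.

\begin{theorem}\label{thm:vd}
Let $n\ge2$, and let $2\le r\le n$ or $r=\infty$. Denote by $\varepsilon_r(n)$ the right-hand side of (\ref{finite}) or (\ref{infinite}), respectively. There are nodes $0=e_0<\cdots<e_{m+1}=1$ and an STP$_r$ system $P_0,\ldots,P_{m+1}$ of polynomials of degree at most $n$ such that the operator
\[
\mathcal Vf=\sum_{k=0}^{m+1}f(e_k)\,P_k
\]
reproduces linear functions and satisfies
\[
\|\mathcal Vf-f\|_\infty\lesssim\varepsilon_r(n)\,\|f''\|_\infty,\qquad f\in C^2[0,1].
\]
If $r=\infty$, then for every linear function $l$, the function $\mathcal Vf-l$ has no more sign changes than $f-l$.
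\end{theorem}

\begin{proof}
Choose $m$ as in Section \ref{sec:main}. If $m<r_0$, then linear interpolation at $0$ and $1$ suffices. Otherwise, the densities $\phi_0,\ldots,\phi_m$ in (\ref{phi}) form an STP$_{r+1}$ system of degree at most $n-1$. Let $\Psi_k$ be their distribution functions, put $\Psi_{-1}=1$ and $\Psi_{m+1}=0$, and define
\[
P_k=\Psi_{k-1}-\Psi_k,\qquad e_k=q_0+\cdots+q_{k-1}=\int_0^1(1-\Phi_k(x))\,\dd x=E[X_k].
\]
By Lemma \ref{lem:diff}(i), the system $(P_k)$ is STP$_r$ and $\mathcal V1=1$. For $0\le k\le m$, summation by parts gives
\[
\mathcal V\bigl[(\cdot-e_k)_+\bigr](x)=\sum_{i=k}^mq_i\Psi_i(x)=\int_0^x\Phi_k(t)\,\dd t=E[(x-X_k)_+].
\]
The case $k=0$ shows that $\mathcal V$ reproduces linear functions. For $1\le k\le m$ and $x\in I_j$, Lemma \ref{lem:diff}(ii) gives $|e_k-k/m|\lesssim1/m$ and
\[
0\le E[(x-X_k)_+]-(x-e_k)_+=\min\bigl\{E[(x-X_k)_+],\,E[(X_k-x)_+]\bigr\}\lesssim\frac{3^{-|j-k|}}m.
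\]

Let $\tilde f$ be the piecewise linear interpolant of $f$ at the nodes. It is a linear function plus $\sum_{k=1}^m\gamma_k(\cdot-e_k)_+$, where $|\gamma_k|\lesssim\|f''\|_\infty/m$. Since $\mathcal Vf=\mathcal V\tilde f$, the last display gives $\|\mathcal Vf-\tilde f\|_\infty\lesssim\|f''\|_\infty/m^2$. The same bound holds for $\|\tilde f-f\|_\infty$, and $m^{-2}\lesssim\varepsilon_r(n)$. The final assertion is the variation diminishing property of totally positive systems \cite[Chapter 5]{Karlin}, applied to $\mathcal Vf-l=\mathcal V(f-l)$.
\end{proof}

\begin{remark}
If an operator given by a Markov kernel reproduces linear functions, then its error for $f(x)=x^2$ is the second moment of the kernel. By Theorem \ref{thm:lower}, the order in Theorem \ref{thm:vd} is therefore best possible among such operators with TP$_r$ polynomial kernels, provided that $r=O(\log n)$.
\end{remark}

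We have made no attempt to optimize the constants, and those in the construction are large. We have also not closed the gap in (\ref{infinite}). The exponent $3/2$ there comes from balancing the degree of $\psi$ against the degree of the multipliers. We expect, but cannot prove, that this balance is unavoidable.

\begin{conjecture}
As $n\to\infty$, $1-\rho_\infty(n)=n^{-3/2+o(1)}$.
\end{conjecture}

\end{document}
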